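# The Approximability of the Min-Max K-vehicles Windy Rural Postman Problem with Several Depots

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Min-Max K-vehicles Windy Rural Postman Problem asks for K tours that jointly traverse the required edges of a windy graph, the longest tour being as short as possible. We study the version in which every vehicle has a prescribed depot and the number of depots is part of the input. Constant approximation ratios are attainable with one depot, with symmetric costs, or when total cost is minimized. We show that in general the best ratio is $(\log n)^{1/2+o(1)}$, where $n$ is the size of the instance, unless NP has randomized quasi-polynomial algorithms. The upper bound is a randomized polynomial-time algorithm with ratio $O(\sqrt{\log n}\,\log\log n)$. The lower bound holds even when the required edges form a connected graph. Both bounds also apply to the min-max multi-depot asymmetric TSP.

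**Keywords:** Windy Rural Postman Problem, min-max, multivehicle, multiple depots, approximation algorithms, inapproximability.

## 1 Introduction

In a windy graph $G=(V,E)$, an edge $(i,j)$ costs $c_{ij}\ge 0$ when traversed from $i$ and $c_{ji}\ge 0$ when traversed from $j$. Benavent, Corberán, Plana and Sanchis [4, 5] studied how to cover a set $E_R$ of required edges with $K$ tours from a common depot so as to minimize the longest one. They described facets of the associated polyhedron and designed branch-and-cut algorithms.

In this paper vehicle $i$ starts and ends at a prescribed depot $r_i$, and the depots need not coincide. We call this problem the MM MD-WRPP and write $n=|V|+|E|+K$.

Frederickson, Hecht and Kim [13] obtained balanced tours by cutting one long tour into $K$ portions. With a common depot this gives a constant ratio also for windy costs, because the single-vehicle problem reduces to the asymmetric TSP (van Bevern, Komusiewicz and Sorge [7]), for which Svensson, Tarnawski and Végh [22] found a constant ratio. For symmetric costs, Even et al. [11] and Arkin, Hassin and Levin [1] obtained constant ratios without a common depot. More recently, Christalla and Traub [8] did so for the multi-depot asymmetric TSP with the total cost objective.

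With several depots and windy costs, a portion of a long tour may end at a vertex from which there is no cheap way back. We know of no earlier sublogarithmic ratio, and of no superconstant lower bound, for the min-max objective in this setting. We prove the following.

**Theorem 1** *There is a randomized polynomial-time algorithm that, with high probability, approximates the MM MD-WRPP within a factor $O(\sqrt{\log n}\,\log\log n)$.*

**Theorem 2** *There is a constant $c_0$ such that no randomized polynomial-time algorithm approximates the MM MD-WRPP within $\sqrt{\log n}\cdot 2^{-c_0\sqrt{\log\log n}}$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$. No constant ratio is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both statements hold even if $E_R$ is connected.*

Theorem 1 uses subroutines from the recent preprints [8] and [10]. Theorem 2 does not depend on them.

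In Section 2 we state the known results we need and reduce Theorem 1 to a problem without depots. Section 3 contains the tools for rerouting closed walks, and Section 4 the algorithm. Theorem 2 is proved in Section 5, and Section 6 gives some conclusions.

## 2 The problem and some known results

We assume that $n$ is large and ignore the rounding of large parameters. Let
$$\lambda=\log_2 n,\qquad \Lambda=100\log_2\lambda,\qquad R=\Lambda\sqrt\lambda .$$

### 2.1 Jobs and distances

The case of optimum zero is trivial. By trying powers of two, we may assume that we know $L$ with $\mathrm{OPT}\le L\le 2\,\mathrm{OPT}$.

Replace each edge by two opposite arcs. For each required edge $(i,j)$ with $c_{ij}\le c_{ji}$, add a new path of three arcs from $i$ to $j$, with costs $0,c_{ij},0$. Its middle arc is called a *job*. Servicing every edge in its cheaper direction at most triples the cost of a tour, and each tour may be assumed to have at most $n^2$ arcs.

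Now replace each cost $c$ by $(\lfloor n^2c/(3L)\rfloor+1)/(4n^2)$ and delete the arcs of cost greater than 1. The vehicles can then cover the jobs with tours of length at most $1/2$. Conversely, a walk of length $x$ has true cost at most $12Lx$.

Let $d$ be the shortest path distance and let $\rho(u,v)=d(u,v)+d(v,u)$. *Diameter* always refers to the metric $\rho$. From now on an *arc* is either a job or a shortest path regarded as a single step. Arcs of a family of walks are counted with multiplicity, and $c(\cdot)$ denotes total length.

### 2.2 Known results

Subdivide every job by a midpoint. A circulation *ties* a set $U$ of jobs to a set of roots if at least one unit of it leaves every vertex set that contains the midpoint of a job of $U$ and no root. Besides Hoffman's circulation theorem and the integrality of minimum cost circulations, we use four facts.

**(F1)** *If some circulation of cost $B$ ties $U$ to the roots, then closed walks of total cost $O(B)$ that cover $U$, each containing a root, can be found in polynomial time.*

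This is [8, Theorem 3.2]. The vertices that need not be visited are first split off, which can be done preserving the connectivity to the contracted root set [2].

**(F2)** *Rooted directed orienteering has a constant-factor approximation algorithm* [10].

In this problem we seek a walk of bounded length from a given root that collects the maximum prize. Arbitrary prizes reduce to unit prizes by scaling and duplication.

**(F3)** *Consider an undirected multigraph with a root and a family of vertex sets, all of size polynomial in $n$. Suppose that at least $w$ edges are needed to separate any of these sets from the root. Then there is a distribution on polynomially many trees, each containing the root and meeting every set, in which each edge has probability $O(\lambda^3/w)$.*

This follows by LP duality from the $O(\lambda^3)$ integrality gap of the group Steiner tree relaxation [12, 15].

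**(F4)** *In a digraph with $O(n)$ vertices, given $\delta>0$, we can remove a random set of arcs so that any two vertices of a remaining strong component are at distance at most $\delta$. An arc of length $x$ is removed with probability $O(x\lambda^2/\delta+n^{-10})$* [6, Lemma 1.2].

### 2.3 Removing the depots

Sections 3 and 4 are devoted to the following result.

**Theorem 3** *There is $\alpha=O(R)$ with the following property. Suppose that a set $F$ of jobs can be covered by $K\le n$ closed walks of length at most $1/2$. Then, in polynomial time and with high probability, we can cover $F$ with closed walks $W$ of length at most $\alpha$ such that $\sum_W(c(W)+1)\le\alpha K$.*

**Proof of Theorem 1:** Apply Theorem 3 to all the jobs, always discarding walks without a job. Call $c(W)+1$ the weight of $W$. A vehicle is *near* $W$ if its depot is within $\rho$-distance 1 of a vertex of $W$.

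Suppose that a subfamily has weight greater than $2\alpha K'$, where $K'$ is the number of vehicles near at least one of its walks. Such a subfamily can be found by a minimum cut computation. In the optimal solution its jobs are serviced by those $K'$ vehicles. Hence Theorem 3 replaces it by a family of weight at most $\alpha K'$. The total weight falls by at least $\alpha$, so this happens at most $K$ times.

When no such subfamily remains, the walks can be assigned fractionally to near vehicles with load at most $2\alpha$. The rounding of Lenstra, Shmoys and Tardos [19] adds at most one walk to each load, which gives load at most $3\alpha+1$. A vehicle can traverse its walks with a tour no longer than its load. ♦

## 3 Rerouting closed walks

Randomized rounding of a fractional cover loses a factor $\log n$. We round with a smaller loss, and must then cover the jobs that survive. Inside a cluster of diameter $R$, any path can be closed at cost $R$, so it suffices to cover the survivors with few paths.

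The obstacle is a region that contains many jobs but is entered few times. We remove such regions by rerouting the walks through them. Once they are gone, a cut counting argument shows that few paths are enough.

### 3.1 Live jobs and chains

The algorithm *buys* closed walks and declares some of them *main*. It keeps a set of vertex-disjoint *live* jobs, initially $F$, with the following invariant:

> If every live job is eventually traversed by a bought walk that is connected, through bought walks, to a main walk, then the same holds for every job of $F$.

To *settle* a job is to remove it from the live set. We may settle a job on a main walk, or a job on a bought walk that is connected through bought walks to another live job. We may also replace the live jobs on a path by that path, regarded as one new job.

A *chain* is a path that alternates jobs and shortest paths. Chains *cover* $U$ if their jobs form a partition of $U$. The *hub* is an artificial vertex joined to all the others, in both directions, at no cost.

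**Lemma 1** *If a circulation of cost $B$, with flow at most $\ell$ through the hub, ties $U$ to the hub, then we can cover $U$ with $O(\ell)$ chains of total cost $O(B)$. In particular, suppose that each job of $U$ lies on $D$ members of a family $\mathcal P$ of $k$ walks. Then $O(k/D)$ chains of total cost $O(c(\mathcal P)/D)$ suffice.*

**Proof:** Charge $B/\ell$ for entering the hub and apply (F1). The resulting walks cost $O(B)$, so they enter the hub $O(\ell)$ times. Delete the hub and take shortcuts. For the second statement, send $1/D$ along each walk and close it through the hub. ♦

### 3.2 Clusters and circuits

Let $\beta=10\lambda/R$ and $q=4\beta e^{2\beta}$. Note that $q$ exceeds every fixed power of $\lambda$. The following partition uses exponential shifts, as in Miller, Peng and Xu [20].

**Lemma 2** *We can randomly partition the vertices into* clusters *that, with high probability, have diameter at most $R$. A given closed walk of length at most 1 has in expectation at most $q$* crossing *arcs, that is, arcs joining different clusters.*

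**Proof:** Draw independent exponential variables $\xi_u$ of mean 1, and let $\omega_v(u)=e^{-\beta\rho(u,v)}$. Assign $v$ to the center $u$ that minimizes $\xi_u/\omega_v(u)$. With high probability every $\xi_u$ lies in $[n^{-4},n]$. Since $\omega_v(v)=1$, the center of $v$ is then within distance $5\ln n/\beta\le R/2$.

Two vertices $v,v'$ both choose $u$ with probability
$$\Big(\sum_{u'}\max\Big\{\frac{\omega_v(u')}{\omega_v(u)},\frac{\omega_{v'}(u')}{\omega_{v'}(u)}\Big\}\Big)^{-1}\ \ge\ \frac{\min\{\omega_v(u),\omega_{v'}(u)\}}{\sum_{u'}\max\{\omega_v(u'),\omega_{v'}(u')\}} .$$
So they are separated with probability at most $\sum_u|\omega_v(u)-\omega_{v'}(u)|\big/\sum_u\omega_v(u)$.

Fix a vertex $v_0$ of the closed walk. Along the walk, $\omega_v(u)$ stays within a factor $e^\beta$ of $\omega_{v_0}(u)$, and $\rho(u,v)$ has total variation at most 4. Summing over the arcs gives $4\beta e^{2\beta}$. ♦

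A *circuit* is a simple cycle $C$ with between 1 and $q^2$ crossing arcs that has the following property.

**(P)** If $Z$ is a subset of a cluster, has diameter at most $\delta$ and contains at least three vertices of $C$, then all the vertices of $C$ in $Z$ lie on a subwalk of $C$ of length at most $4\lambda\delta$ with both ends in $Z$.

**Lemma 3** *Let $\mathcal W$ be a family of closed walks of polynomially bounded length, each with between 1 and $q^2$ crossing arcs. Let $U$ be a set of live jobs, each on $3D$ of these walks. At cost $O(c(\mathcal W)/D)$ we can settle some jobs of $U$ and construct circuits of total length $O(c(\mathcal W))$ such that each remaining job of $U$ lies on $D$ circuits. Each circuit takes its vertices from one walk of $\mathcal W$, and the total number of crossing arcs at most doubles.*

**Proof:** Suppose that a walk passes through vertices $u,v$ of one cluster, possibly equal, and that both subwalks between them contain a crossing arc and are longer than $\lambda\rho(u,v)$. Replace the walk by these two subwalks, each closed by a shortest path. Repeat while possible. No crossing arc is created, so the process ends.

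To bound the cost, measure lengths in units of $1/(4n^2)$ and let $\phi(x)=x^{\lambda/(\lambda-1)}$. Then $x\le\phi(x)=O(x)$ for all the lengths that occur. If the subwalks have lengths $a\le b$, convexity bounds the sum of $\phi$ over the two new walks by $\phi(a)+\phi(b+a/\lambda)$. This is at most $\phi(a+b)$, because $a(1-1/\lambda)\phi'(b)\ge\phi(a)$. Hence the total length remains $O(c(\mathcal W))$.

A subwalk from $u$ to $v$ inside a cluster is *closable* if it is longer than $\lambda\rho(u,v)$. An arc is *inner* if it lies on a closable subwalk. Deleting the other arcs divides each walk into *blocks*, which may be single vertices.

Consider two positions $u,v$ in different blocks of a walk and in the same cluster. One of the two subwalks between them has length at most $\lambda\rho(u,v)$. Otherwise we could either split the walk or find a closable subwalk joining $u$ and $v$. In particular, different blocks of a walk share no vertex.

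A job of $U$ that occurs as a non-inner arc in $D$ walks stays live. Each other job of $U$ lies in at least $2D$ blocks, and we examine these jobs in turn. If a job lies in $D$ unclaimed blocks, it claims $D$ of them and stays live. Otherwise it lies in at least $D$ blocks claimed by other jobs.

Take a minimal family of closable subwalks covering the inner arcs. It uses each arc at most twice. Close each subwalk by a shortest path and send $1/D$ along it. This circulation costs $O(c(\mathcal W)/D)$ and ties the unsuccessful jobs to the claiming ones. We settle the former by applying (F1) in each cluster.

Finally, we shortcut each walk in two ways. The first keeps the non-inner arcs and replaces each block by a shortest path between its ends. The second keeps the claiming job of each claimed block and one vertex of every other block. Both give simple cycles with at most two vertices per block, and every job of $U$ that is still live lies on $D$ of them.

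If $Z$ contains three vertices of such a cycle, it meets two blocks. By the observation above, all its vertices on the cycle are within $2\lambda\delta$ of a fixed one, measured along the cycle in one of the two directions. This gives (P). ♦

### 3.3 Zones

Fix a family of circuits. A *zone* is a set $X$ of their vertices contained in one cluster. Its *segments* are the maximal subpaths of circuits inside $X$, possibly single vertices, and $\sigma(X)$ is their number. Thus $2\sigma(X)$ is the number of arcs with exactly one end in $X$. A job is *in* $X$ if both its ends are.

We measure progress by the following property.

**H(w, T):** every zone $X$ with $\sigma(X)\le w$ contains at most $T$ live jobs.

**Lemma 4** *Given $k$, we can partition the vertices of the circuits into* parts, *each a single vertex or a zone with $\sigma\le k$. Every zone with $\sigma\le k$ meets at most $5k^3$ parts and contains at most $5k^4$ arcs joining different parts.*

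**Proof:** We start with singletons and keep all parts connected. Suppose that a subpath of a circuit meets more than $5k^2$ parts and lies in a zone $X$ with $\sigma(X)\le k$. This can be tested by minimum cuts. By connectedness, at most $2k$ parts lie partly inside and partly outside $X$.

While one such part $A$ satisfies $\sigma(X\setminus A)\le\sigma(X)$, remove $A$ from $X$. Cut functions satisfy
$$\sigma(X\setminus A)+\sigma(A\setminus X)\le\sigma(X)+\sigma(A).$$
So each remaining part $A$ of this kind has $\sigma(A\setminus X)\le k$.

Replace the parts meeting $X$ by the components of $X$ and of the sets $A\setminus X$. Each component has a segment, so at most $(2k+1)k$ parts are created, while more than $5k^2-2k$ disappear. Hence the process ends.

At the end, each of the at most $k$ segments of a zone meets at most $5k^2$ parts. Each part is entered by at most $k$ arcs of the zone; for singletons this holds because segments are simple paths. ♦

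**Lemma 5** *Let $S$ be a zone with $\sigma(S)\le k$ and let $\mathcal H$ be a set of $m$ circuits. We can partition $S$ into at most $4k+1$ zones, called* slabs. *Each slab has $O(k\lambda^4)$ segments, of which $O(m\lambda^4)$ belong to $\mathcal H$.*

**Proof:** Shortcut each of the at most $k$ circuits meeting $S$ to its vertices in $S$, and measure the arcs by $d$. We order $S$ recursively, starting with $Z=S$ and $\delta=R$.

Let $Z$ have diameter at most $\delta$. By (P), the arcs of one circuit inside $Z$ have total length $O(\lambda\delta)$. Apply (F4), with parameter $\delta/4$, to all the arcs inside $Z$. By Markov's inequality and repetition, we may assume that $O(k\lambda^3)$ arcs are removed, $O(m\lambda^3)$ of them from $\mathcal H$. Order the strong components topologically and recurse on each with $\delta/2$. We reach singletons at depth $O(\lambda)$.

A gap between consecutive vertices of the final order lies inside at most one set $Z$ of each depth. An arc crossing the gap backwards was removed in one of these sets. A cycle crosses a gap equally often in both directions. So each gap is crossed by $O(k\lambda^4)$ arcs, and by $O(m\lambda^4)$ arcs of $\mathcal H$.

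The slabs are the at most $2k$ end vertices of the segments of $S$, taken singly, and the intervals between them. Every segment of an interval is entered by an arc that crosses one of its two bounding gaps. ♦

### 3.4 Classes and detours

A *bundle* is a family of paths inside a cluster. We write $s_P$ and $t_P$ for the first and last vertex of a path $P$. The next lemma groups vertices according to the paths that could visit them cheaply. Labels given by reachability from landmarks are used for a different purpose in [16].

**Lemma 6** *Let $\mathcal P$ be a bundle of $k$ paths, and let $U$ be a set of live jobs on them, covered by $\ell$ chains of total cost $B$. Let $D\ge1$, $\delta>0$, let $\Gamma\ge2$ be a constant, and let*
$$\kappa\ge\max\{k,\ D\ell,\ (c(\mathcal P)+DB)/\delta\}.$$
*At cost $O(B+c(\mathcal P)/D)$ we can settle some jobs of $U$ and partition the vertices of $\mathcal P$ into* classes *such that:*

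*(i) there are $O(\kappa^4)$ classes, and $O(\kappa^4)$ arcs of the paths and chains join different classes;*

*(ii) if $P\in\mathcal P$ visits a class $X$, then $d(s_P,v)$ and $d(v,t_P)$ are at most $c(P)+\delta$ for all $v\in X$;*

*(iii) all but $O(\kappa^4)$ of the jobs of $U$ that remain live are in* regular *classes, that is, classes that the paths of $\mathcal P$ re-enter at most $2D\ell/\Gamma$ times in total.*

**Proof:** Let $\mathcal Q$ consist of $\mathcal P$ and $D$ copies of each chain. Give each arc of $\mathcal Q$ capacity $\Gamma+1$ and profit 0. For each chain arc add a special copy with capacity $D$ and profit 1. Compute a circulation of maximum profit and a dual potential $\pi$. By complementary slackness:

- arcs of $\mathcal Q$ along which $\pi$ decreases are saturated;
- arcs of $\mathcal Q$ along which $\pi$ increases carry no flow;
- $\pi$ increases along every unsaturated special arc.

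Let $b$ be the number of arcs of $\mathcal Q$ entering a set $\{\pi\le\theta\}$. The flow entering this set is at least $(\Gamma+1)b$. The flow leaving it is at most $D$ times the number of chain arcs that leave it, hence at most $D\ell+b$. Therefore
$$b\le D\ell/\Gamma. \tag{1}$$

Divide the circulation by $D$. By integrality, we can buy closed walks of cost $O(B+c(\mathcal P)/D)$ that traverse all the saturated special arcs. In each maximal run of such arcs on a chain, we settle all the jobs but one.

For each $P\in\mathcal P$, averaging gives a radius $r\in[c(P),c(P)+\delta]$ such that at most $c(\mathcal Q)/\delta\le\kappa$ arcs of $\mathcal Q$ leave $A_P=\{v:d(s_P,v)\le r\}$. Likewise, for some $r'$ in this range, at most $\kappa$ arcs enter $A'_P=\{v:d(v,t_P)\le r'\}$. Call all these arcs *exceptional*.

A level set of $\pi$ is *special* if it contains an end of an exceptional arc. Each special level is a *layer*, and so is each maximal interval of other levels. There are $O(\kappa^2)$ layers. Two vertices are in the same class if they are in the same layer and belong to the same sets $A_P$ and $A'_P$. Since $P\subseteq A_P\cap A'_P$, (ii) holds.

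By (1), each boundary between layers is crossed by $O(\kappa)$ arcs of $\mathcal Q$. Deleting these arcs and the exceptional ones leaves $O(\kappa^3)$ subpaths. Along a subpath, a set $A_P$ can only be entered and a set $A'_P$ can only be left, so the class changes at most $2k$ times. This proves (i).

By the same monotonicity, a path can return to a class of a non-special layer only after leaving that layer. In doing so it descends across one of the two boundaries of the layer. By (1), the class is regular.

Finally, a live job of $U$ inside a special level is the representative of a run. Either this run ends its chain, or one of its arcs or the arc following it leaves the level. There are $O(\kappa^3)$ such runs. Together with (i), this gives (iii). ♦

In our applications some classes will be declared *good*. A *piece* is a maximal subpath of a chain inside a good class that begins and ends with a live job. By (i) there are $O(\kappa^4)$ pieces.

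Each path $P$ will choose one of the $\ell$ chains uniformly and independently; some chains may be empty. The *interval* of $P$ is the portion of that chain from the first to the last piece lying in a class visited by $P$. Its *detour* goes from $s_P$ to the interval, along it, and on to $t_P$. By (ii),
$$c(\text{detour})\le 2c(P)+2\delta+c(\text{interval}). \tag{2}$$
If there is no such piece, the detour is $P$ itself.

### 3.5 Jobs that survive a sample

The next proof counts cuts by means of trees, as in Karger [18], and merges cycles repeatedly, as in Frieze, Galbiati and Maffioli [14].

**Lemma 7** *Suppose that H(w, T) holds with $T\ge1$, and let $t=8\ln(4wT)+16$. Assume $t\le\lambda\le D\le\lambda^2$. Let $S$ be a zone whose $k$ segments form the bundle $\mathcal P$, and call a circuit* light *if it has at most $h$ segments in $S$. Select each circuit independently with probability $t/D$.*

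*Let $U$ be the set of live jobs in $S$ that lie on at least $D/2$ light circuits and on no selected circuit. With probability $1-e^{-\Omega(\lambda^4)}$, we can cover $U$ with $O(h(1+k/w)\lambda^7)$ chains of total cost $O(t\,c(\mathcal P)/D)$.*

**Proof:** Extend every segment by a last arc to the hub, and fix $D/2$ light segments through each job of $U$. Let $U'\subseteq U$. A job $a\in U'$ has a *stretch* on each of its fixed segments. The stretch begins with $a$ and stops as soon as it reaches the tail of another job of $U'$, contains $T+1$ live jobs, or reaches the hub. Stretches on the same segment share no arc.

For $Y\subseteq S$, let $b(Y)$ be the number of arcs of $\mathcal P$ entering $Y$. A job of $U'$ *escapes* $Y$ if at least $D/4$ of its stretches contain an arc leaving $Y$. Let $j=c_1(1+k/w)\lambda^4$ for a large constant $c_1$, and let $\ell=hDj$.

We claim that, with probability at least $1-e^{-j/2}$, for all $U'$ and $Y$,
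$$\text{at most }\ \ell+17\,b(Y)/D\ \text{ jobs escape } Y. \tag{3}$$

*Proof of (3).* Form an undirected multigraph from the arcs with an end in $S$, contracting all other vertices into a root. By H(w, T), more than $w$ edges are needed to separate from the root a subpath of a segment with $T+1$ live jobs. Before the selection is made, fix the trees that (F3) gives for these subpaths.

Suppose that $U'$ and $Y$ violate (3), and write $b=b(Y)$. Call a segment *clean* if none of its arcs enters $Y$. Its vertices in $Y$ then form a prefix, so it has at most one leaving arc. The other segments have at most $2b$ leaving arcs in total.

Let $A$ be the set of jobs with at least $D/8$ stretches that leave $Y$ on clean segments. At most $16b/D$ escaping jobs are outside $A$, so
$$\ell+b/D<|A|\le 8k/D .$$
Thus $b<8k$, and $Y$ defines a cut of $O(k)$ edges in the multigraph.

Some tree has only $O(k\lambda^3/w)$ edges in this cut. The tree and these edges determine which tree vertices belong to $Y$. If $c_1$ is large, there are at most $e^{j/2}$ such descriptions.

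Given a description, let $u_P$ be the first tree vertex of segment $P$ that is outside $Y$, or the hub if there is none. List the last $2T+2$ live jobs of $P$ before $u_P$. Over all segments, the list has at most $4kT$ jobs.

The list contains $A$. Indeed, let a stretch of $a$ leave $Y$ on a clean segment $P$. There are at most $T+1$ live jobs from $a$ up to the leaving arc. There is no tree vertex after that arc and before $u_P$, so at most $T+1$ more live jobs follow.

Each job of $A$ has $D/8$ circuits on which it leaves $Y$ along a clean segment. A light circuit plays this role for at most $h$ jobs. Since $|A|>hDj$, we can greedily choose $j$ jobs of $A$ for which these sets of circuits are disjoint.

Hence some list contains $j$ jobs that together lie on at least $jD/8$ circuits, none of them selected. As $j\ge k/w$, the probability of this event is at most
$$e^{j/2}\binom{4kT}{j}e^{-tj/8}\le e^{j/2}(4ewT)^je^{-tj/8}=e^{-j/2}.$$

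*Construction of the chains.* Assume (3), and let $U'\subseteq U$. Give the hub capacity $\ell$ and each arc of $\mathcal P$ capacity $17/D$. For each $a\in U'$ add a node $a^*$ and force one unit of flow from the tail of $a$ to $a^*$. For each stretch of $a$, add an arc from $a^*$ to its end, with capacity $4/D$ and the cost of the stretch.

Consider Hoffman's condition for a node set whose trace on $S$ is $Y$. A forced unit leaving the set is offset by the arcs out of $a^*$, unless $a$ escapes $Y$. The remaining units are offset by the hub and the arcs entering $Y$, because of (3). So a feasible circulation exists, and it costs $O(c(\mathcal P)/D)$.

By integrality, there are closed walks of no greater cost that pass through the hub at most $\ell$ times and traverse a whole stretch of each job of $U'$.

We apply this first with $U'=U$. Call a component of the walks found so far *small* if it contains a job of $U$, avoids the hub, and contains at most $T$ live jobs. For the next round, $U'$ takes one job of $U$ from each small component. A component that is small after this round contains at least two of the previous small ones. Hence none is left after $t$ rounds.

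Finally, add flow $1/w$ along each segment, closed through the hub. If no arc of our walks leaves a set that meets a job of $U$ and avoids the hub, then this set contains more than $T$ live jobs. By H(w, T), one unit of the added flow leaves it. So $U$ is tied to the hub with hub flow at most $t\ell+k/w$, and Lemma 1 applies. ♦

## 4 The approximation algorithm

In this section we prove Theorem 3. Costs are bounded in expectation, and all the failure probabilities add up to $o(1)$. The conclusion of the theorem can be checked, so Markov's inequality and repetition give it with high probability.

### 4.1 Initial circuits

Let $D_0=\lambda^2$. We generate closed walks one at a time, giving prize $2^{-i}$ to a job of $F$ that has been covered $i$ times. Some closed walk of length at most $1/2$ collects a fraction $1/K$ of the total prize.

Apply (F2) with budget $1/2$ from every root, keeping only the job midpoints from which the root can be reached within $1/2$. We obtain a closed walk of length at most 1 that collects a fraction $\Omega(1/K)$. After $O(D_0K)$ steps the total prize is below $2^{-4D_0}$. The resulting family $\mathcal C_0$ covers every job at least $4D_0$ times.

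Draw the clusters of Lemma 2. Buy, as main walks, the members of $\mathcal C_0$ with more than $q^2$ crossing arcs. Their expected number is $O(D_0K/q)=O(K)$.

Next consider the jobs that lie on $D_0$ walks without crossing arcs. By Lemma 1, applied in each cluster, they are covered by $O(K)$ chains of total cost $O(K)$. Close these chains and buy them as main walks, at cost $O(RK)$.

Lemma 3 applies to the remaining jobs and walks. We obtain a family $\mathcal C_1$ of circuits with $c(\mathcal C_1)=O(D_0K)$ such that every live job lies on $D_0$ of them.

### 4.2 Zones with few segments

Let $w_1=\lambda^{100}=2^\Lambda$ and $D=D_0/(24\Lambda)$.

**Lemma 8** *At cost $O(\Lambda^2K)$ we can change the live jobs and extend $\mathcal C_1$ to a family $\mathcal C$ of circuits such that:*

- *every live job lies on $D$ circuits;*
- *$c(\mathcal C)/D=O(\Lambda^2K)$, and $\mathcal C$ has $O(\Lambda D_0q^2K)$ crossing arcs;*
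- *H($w_1$, $T_1$) holds, with $\log T_1=O(\Lambda^2)$.*

**Proof:** Apply Lemma 4 with $k=w_1$. The segments of each non-singleton part form a bundle of level 0, and its jobs are the live jobs in that part. We process the bundles recursively. Each job of a bundle of level $i\le\Lambda$ will lie on paths of the bundle from at least $D_0(1-i/(2\Lambda))\ge D_0/2$ different circuits.

Consider a bundle $\mathcal P$ with $k$ paths and at least one job. Lemma 1 gives $\ell=\Theta(k/D_0)$ chains, some possibly empty, of total cost $O(c(\mathcal P)/D_0)$. Apply Lemma 6 with multiplicity $D_0$, $\delta=c(\mathcal P)/k$ and $\kappa=O(k)$. Choose $\Gamma$ so that regular classes are re-entered at most $k/4$ times.

For a regular class $X$ and a circuit $C$, let $m_C$ be the number of paths of $\mathcal P$ that belong to $C$ and visit $X$. Declare $X$ good if
$$\sum_C\min\{m_C,\ell\}\ \ge\ D_0\ell/(2\Lambda). \tag{4}$$

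If $X$ is not good, fewer than $D_0/(2\Lambda)$ circuits have $m_C\ge\ell$, and we ignore them. Of the remaining paths, fewer than $D_0\ell/(2\Lambda)\le k/4$ visit $X$. Their maximal subpaths in $X$ form a bundle of the next level, with at most $k/2$ paths. Its jobs are those jobs of $\mathcal P$ in $X$ that are still live. Since the number of paths halves, there are at most $\Lambda$ levels.

In a good class, each piece becomes one new job, which replaces the live jobs on it. For each level and each circuit $C\in\mathcal C_1$, make a copy of $C$ in which all its paths of that level are replaced by their detours. These paths are disjoint. By (2), the detours of $\mathcal P$ have expected cost $O(c(\mathcal P))$, so all the copies cost $O(\Lambda D_0K)$.

The copy of $C$ contains a given piece of $X$ with probability at least
$$1-(1-1/\ell)^{m_C}\ge\min\{m_C,\ell\}/(2\ell),$$
independently for different circuits. By (4) and the Chernoff bound, with high probability every piece lies on $D_0/(8\Lambda)=3D$ copies.

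Apply Lemma 3 to the copies and the pieces, and add the resulting circuits to $\mathcal C_1$. This costs $O(\Lambda^2K)$, while the applications of Lemma 6 cost $O(K)$ per level. Detours create no crossing arcs.

Each bundle leaves $O(w_1^4)$ live jobs and produces $O(w_1^4)$ bundles of the next level. Hence each part ends with $w_1^{O(\Lambda)}$ live jobs. The new circuits use only vertices of $\mathcal C_1$, and adding circuits cannot decrease $\sigma$. Lemma 4 therefore gives H($w_1$, $T_1$) with $T_1=w_1^{O(\Lambda)}$. ♦

### 4.3 Larger zones

From now on $\mathcal C$ is fixed and no new jobs are created. For larger zones, sampling leaves far fewer chains than there are circuits able to follow them. This makes rerouting cheap.

**Lemma 9** *Suppose that H(w, T) holds, where $w\ge w_1$, $T\ge1$ and $t=8\ln(4wT)+16\le\lambda$. At cost $O(t\,c(\mathcal C)/D)$ we can achieve H($w^{1.1}$, $w^{21}T$).*

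**Proof:** Apply Lemma 4 with $k=w^{1.1}$. In a part, call a circuit *light* if it has at most $h=\sqrt w$ segments there, and *heavy* otherwise. A part has at most $w^{0.6}$ heavy circuits. Select each circuit with probability $t/D$, and buy the selected ones as main walks.

We now carry out two rounds. Each treats a family of disjoint zones $Z$, with a set $U$ of live jobs in each.

1. In the first round, the zones are the non-singleton parts, and $U$ consists of the jobs on at least $D/2$ light circuits. We obtain chains from Lemma 7.
2. In the second round, the zones are the slabs given by Lemma 5 for each such part and its heavy circuits. Here $U$ consists of the jobs on at least $D/2$ heavy circuits. We obtain chains by applying Lemma 1 to the heavy segments of the slab.

In both cases the segments of $Z$ form a bundle $\mathcal P$ of at most $w^{1.2}$ paths. Since $\lambda\le w^{0.01}$, the set $U$ is covered by $\ell=w^{0.7}$ chains of total cost $B=O(t\,c(\mathcal P)/D)$. If $U$ is not empty, apply Lemma 6 with $\Gamma=2$, $\delta=c(\mathcal P)/w^3$ and $\kappa=w^4$.

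*Small balls.* For each $P\in\mathcal P$ consider the ball $\{v\in Z:\rho(v,t_P)\le4\delta\}$. By (P), one closed walk of length $O(w^{1.2}\lambda\delta)$ traverses all the arcs in this ball, except at most two per circuit. Buy it and settle all its live jobs but one. All the balls together cost $O(c(\mathcal P)/D)$ and retain $O(w^{2.4})$ live jobs.

We claim that a class $X$ contained in no ball is visited by fewer than $32\lambda+3$ paths of $\mathcal P$ from any one circuit. Suppose that $P_1,\dots,P_g$ are such paths, in cyclic order, with $g\ge32\lambda+3$. Let $\Delta$ be the diameter of $X$, and let $L_i$ be the length of the circuit from the start of $P_i$ to the end of $P_{i+1}$.

By (P), a subwalk of length at most $4\lambda\Delta$ meets all $g$ paths. So $g-3$ of the numbers $L_i$ add up to at most $8\lambda\Delta$, and some $L_i\le\Delta/4$. By Lemma 6(ii), any $u,v\in X$ are joined by a walk through $t_{P_i}$ and $s_{P_{i+1}}$ of length at most $L_i+2\delta$. Thus $\Delta\le\Delta/2+4\delta$, which gives $L_i\le2\delta$. Taking $u=v$ shows that $X$ lies in the ball of $P_i$. This proves the claim.

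*Good classes.* Declare a class $X$ good if it is regular, is contained in no ball, and has $\sigma(X)>w$. It is re-entered at most $D\ell\le w/2$ times. Hence at least $w/2$ paths of $\mathcal P$ visit it, and they belong to $\Omega(w/\lambda)$ different circuits.

Once in each round, select every circuit afresh with probability $1/D$. Let the segments of the selected circuits choose their chains. A given piece lies in none of their intervals with probability at most
$$\exp\big(-\Omega(w/(\lambda D\ell))\big)\le\exp(-w^{0.2}).$$
So with high probability all the pieces are covered.

On each chain keep a minimal family of intervals covering its pieces. This family uses each arc at most twice. Replace the corresponding segments by their detours, and buy the selected circuits as main walks. This settles all the jobs of $U$ in good classes. By (2), the round costs $O(t\,c(\mathcal C)/D)$.

*Counting.* A regular class with $\sigma\le w$ contains at most $T$ live jobs. Hence each set $U$ retains $O(w^{16}T)$ live jobs. A part gives rise to at most $4k+2$ zones and has $O(k^2\lambda^4)$ arcs between slabs, so it retains $O(w^{17.1}T)$ live jobs. By Lemma 4, a zone with $\sigma\le k$ now contains at most $w^{21}T$ live jobs. ♦

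### 4.4 The final cover

Starting from H($w_1$, $T_1$), apply Lemma 9 until $w\ge q^5$. This takes $O(\Lambda)$ steps, during which $\log w$ grows geometrically and $\log T=O(\Lambda^2+\log w)$. The values of $t$ therefore add up to $O(\Lambda^3+\log q)=O(\beta)$. The total cost is $O(\beta\Lambda^2K)=O(RK)$.

Select circuits once more with probability $t/D$ and buy them as main walks. Let $N_0=O(\Lambda D_0q^2K)$ be the number of crossing arcs of $\mathcal C$, which is also the total number of segments of the clusters.

In each cluster with more than $w$ segments, apply Lemma 7 with $h=q^2$, so that every circuit is light. This gives $O(q^2\lambda^7N_0/w)=O(K)$ chains in all.

The other live jobs are crossing arcs or lie in clusters with at most $w$ segments. There are at most $(T+1)N_0$ of them, and each survives with probability at most $e^{-t}$. So $O(K)$ of them survive in expectation, and we take each as a chain.

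Close all these chains, at cost at most $R$ each, and buy them as main walks. No live job remains, and we have spent $O(RK)$.

*Reducing the number of components.* There are at most $q^3K$ main walks. By the invariant, at most $q^3K$ components of the bought walks contain all the jobs of $F$. Keep only the components containing such a job, and mark one job of $F$ in each.

Buy each walk of $\mathcal C_0$ with probability $(\ln q)/D_0$. The expected number bought is $O(\beta K)$, and a marked job is missed with probability at most $q^{-4}$. Hence $O(\beta K)$ components remain in expectation.

*Shortening the walks.* After expanding the pieces, each bought walk is a sequence of original jobs and shortest paths. Their ends lie in the clusters met by one walk of $\mathcal C_0$, a set of diameter at most $2R+1$.

Cut each walk longer than $2R+1$ into portions of length between $2R+1$ and $3(2R+1)$, and close each portion. This preserves connectivity, at most doubles the cost, and gives walks of length at most $R'=4(2R+1)$.

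In each component, take a rooted spanning tree of the intersection graph of these walks. While the proper descendants of some walk cost at least $R'$, choose a deepest such walk. Detach subtrees of its children of total cost between $R'$ and $3R'$. Together with a copy of the chosen walk they form one closed walk. What finally remains of the component is a closed walk of length less than $2R'$.

All the walks now have length $O(R)$. Their total length is $O(RK)$ and their number is $O(\beta K)=O(RK)$. This proves Theorem 3. ♦

## 5 A nearly matching lower bound

In this section we prove Theorem 2. Its notation is independent of Sections 3 and 4.

We reduce from Set Cover. By Raz and Safra [21], there is a constant $c>0$ for which the following promise problem is NP-hard. Given at most $N$ sets on at most $N$ elements and an integer $k$, decide whether there is a cover with $k$ sets or none with at most $ck\log N$ sets.

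Each set will be represented by many straight lines. A vehicle could cheat by changing lines. We use convexity, in the spirit of Behrend [3] and of the labelling schemes of Chuzhoy and Khanna [9], to confine a short tour to few directions. The convexity comes from squares of polynomials, as in the neighborly embeddings of Kalai and Wigderson [17]. Randomness then makes changes between these directions rare.

### 5.1 The instance

For an integer $a\ge1$ let
$$g=2^{a^2}-1,\qquad s=20\,a\,2^{a^2+2a}.$$
We require $12s\le c\log N$. Put
$$W=N^{12},\qquad M=W^a,\qquad m=16N^2M .$$

A *direction* is one of the $M$ vectors $z\in\{1,\dots,W\}^a$. Let $\mu_1,\dots,\mu_\nu$ be the $\nu=2^{a^2+a}$ monomials in $a$ variables with degree less than $2^{a+1}$ in each variable. Define
$$P=2gm\,W^{a2^{a+1}},\qquad Q=P^{\nu+1},\qquad \theta(z)=\sum_{i=1}^{\nu}P^i\mu_i(z).$$
Since $P\le W^{3a2^a}$, we have $Q\le W^{3s/10}$.

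The graph may have loops and parallel edges, which can be removed by subdivision. It is built as follows.

- **Depots.** There is a depot for each $x\in\mathbb Z_Q$, with $(k+1)M+1\le3kM$ vehicles. The depots $0,1,\dots,Q-1$ are joined in a path of required edges, with cost 1 in both directions.

- **Points.** Each *point* $(\tau,y)\in\{1,\dots,m\}\times\mathbb Z_Q$ has its own required edge, with a tail and a head. It receives a uniformly random element. It also receives a uniformly random direction $z_S$ for each set $S$, and one for an extra symbol $S=*$. All these choices are independent.

- **Lines.** The *line* $(S,z,x)$ passes through the points $(\tau,x+\tau\theta(z))$. It is *active* at such a point if $z_S=z$ there. It *stops* at the point if it is active and either $S=*$ or $S$ contains the element of the point.

- **Cycles.** Each line has edges of its own that lead from depot $x$ through its stops, in order of $\tau$, and back to $x$. At a stop, a line with $S\ne *$ arrives at the tail of the required edge and leaves from its head. A line with $S=*$ arrives at and leaves from the tail, and all its edges are required.

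- **Costs.** In the forward direction, the first edge of each line costs 1. The other edges of lines and the edges of points cost 0. All these edges cost $g+1$ backwards.

Every point is a stop of a line with $S=*$, so $E_R$ is connected.

Suppose that there is a cover with $k$ sets. Assign one vehicle to each line whose symbol is $*$ or a set of the cover, and one vehicle to each edge of the depot path. All required edges are traversed, so $\mathrm{OPT}\le2$.

### 5.2 Short tours use few lines

A tour *uses* a line if it traverses one of that line's own edges.

**Lemma 10** *There is a family of at most $M^g$ sets of directions, each of size at most $Ma2^a/W$, that does not depend on the random choices and has the following property. For every tour of cost at most $g$, one of these sets contains the directions of all the lines that it uses.*

**Proof:** The polynomials with degree less than $2^a$ in each variable form a space of dimension $g+1$. So for each list of $g$ directions we can fix a nonzero polynomial $f$ in this space that vanishes on the list. By the Schwartz–Zippel lemma, $f$ vanishes on at most $Ma2^a/W$ directions. These zero sets form our family.

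A tour of cost at most $g$ never goes backwards on the edges of lines or points. It consists of at most $g$ steps on the depot path and at most $g$ *passes* from a depot to a depot.

Consider a pass that starts at depot $x$ and ends on the line $(S',z',x')$. Let $z(\tau)$ be the direction of the line that it follows between times $\tau-1$ and $\tau$, for $1\le\tau\le m+1$. Lines are changed only at common points, so
$$x'-x\equiv\sum_{\tau=1}^{m+1}\big(\theta(z(\tau))-\theta(z')\big)\pmod Q .$$

Adding around the tour gives $\sum_{i=0}^{\nu}P^iw_i\equiv0\pmod{P^{\nu+1}}$. Here $w_0$ is the net displacement on the depot path and, for $i\ge1$,
$$w_i=\sum_{\text{passes}}\ \sum_\tau\big(\mu_i(z(\tau))-\mu_i(z')\big).$$
Every $|w_i|$ is less than $P$, so by induction on $i$ they are all zero.

Take the polynomial $f$ of a list containing the final directions $z'$ of the passes. Since $f^2$ is a linear combination of the $\mu_i$,
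$$\sum_{\text{passes}}\sum_\tau f(z(\tau))^2=(m+1)\sum_{\text{passes}}f(z')^2=0 .$$
Hence $f$ vanishes on every direction used. ♦

**Lemma 11** *With probability $1-o(1)$, every tour of cost at most $g$ uses fewer than $s$ lines.*

**Proof:** Suppose that a tour uses $s$ lines, and list the first $s$ in order of first use. We bound the expected number of such lists, after fixing the set of directions given by Lemma 10.

At most $g$ of the lines are first entered at a depot. For the first line there are at most $Q(N+1)M\le QW^{a+1}$ choices. The depot of a later one is within $g$ steps of the depot of an earlier line, which leaves at most $s(2g+1)(N+1)M\le W^{a+1}$ choices.

Every other line is first entered at a point where both it and an earlier line are active. We record this point in the list. Given the point, there are at most $(N+1)Ma2^a/W$ choices for the new line. Two cases are possible.

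- The point has not been recorded before. There are at most $sm$ choices for it. The two lines are both active there with probability at most $M^{-2}$, independently of the earlier conditions.
- The point has been recorded before. There are at most $s$ choices for it. The new line is active there with conditional probability at most $M^{-1}$.

Here we use that two different lines with the same symbol cannot be active at the same point. So each such line contributes a factor of at most
$$s\,(m/M+1)(N+1)\,a2^a/W\le W^{-1/2}.$$

Since $(2a+2)g\le s/20$, the expected number of lists is at most
$$M^g\,2^s\,Q\,W^{(a+1)g}\,W^{-(s-g)/2}\le 2^s\,W^{3s/10+s/20-s/2}=o(1).\qquad ♦$$

### 5.3 The gap

**Proof of Theorem 2:** Suppose that there is no cover with at most $12ks$ sets. By Lemma 11 we may assume that any solution of value at most $g$ uses a set $X$ of at most $3kMQs$ lines.

The head of the edge of each point must be left along a line of $X$. So every point is *served* by $X$, in the sense that its element belongs to the set of a line of $X$ that is active there.

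Fix a set $X$ of this size before the random choices are made. For each $\tau$, every line passes through exactly one point $(\tau,y)$. Hence at least half of the points lie on at most $6kMs$ lines of $X$.

At such a point the expected number of active lines of $X$ is at most $6ks$. With probability at least $1/2$ there are at most $12ks$ of them. Their sets are then not a cover, and they miss the random element with probability at least $1/N$.

Different points are independent. Thus $X$ serves all the points with probability at most
$$\big(1-1/(2N)\big)^{mQ/2}\le e^{-4NMQ}.$$
There are at most $2^{(N+1)MQ}$ sets of lines. Therefore $\mathrm{OPT}>g$ with probability $1-o(1)$.

An algorithm with ratio $g/2$ would thus solve the promise problem. The instance has size $N\le n\le N^{O(s)}$. For fixed $a$ this is polynomial, which excludes every constant ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

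Now take the largest $a$ with $12s\le c\log N$. Then $a=O(\sqrt{\log\log N})$, $g\ge2^{-O(a)}\log N$ and $n\le N^{O(\log N)}$. Hence
$$g/2\ \ge\ \sqrt{\log n}\cdot2^{-O(\sqrt{\log\log n})}.\qquad ♦$$

**Note 1** Both theorems hold for the min-max multi-depot asymmetric TSP. For Theorem 1, attach to each city a cycle of three arcs of cost zero whose middle arc is a job. For Theorem 2, take as cities the heads of the edges of the points.

## 6 Conclusions and future research directions

In this paper we have shown that, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$, the best approximation ratio for the MM MD-WRPP is $\sqrt{\log n}$, up to a factor $2^{O(\sqrt{\log\log n})}$. The common depot assumed in [4, 5] is therefore a substantial restriction. Without it, balancing windy tours is harder than minimizing their total length, even when the required edges are connected.

Several questions remain open. The lower order factor between Theorems 1 and 2 has not been removed. Our hard instances have many depots and contain non-required edges, so better ratios may be possible with few depots or when $E_R=E$. Finally, the constants in our algorithm are far too large for computation. It would be interesting to see whether sampling followed by rerouting is useful as a heuristic within exact methods.

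## References

[1] E.M. Arkin, R. Hassin and A. Levin, Approximations for minimum and min-max vehicle routing problems, Journal of Algorithms 59 (2006), 1-18.

[2] J. Bang-Jensen, A. Frank and B. Jackson, Preserving and increasing local edge-connectivity in mixed graphs, SIAM J. Discrete Math. 8 (1995), 155-178.

[3] F.A. Behrend, On sets of integers which contain no three terms in arithmetical progression, Proc. Nat. Acad. Sci. USA 32 (1946), 331-332.

[4] E. Benavent, A. Corberán, I. Plana and J.M. Sanchis, Min-Max K-vehicles Windy Rural Postman Problem, Networks 54 (2009), 216-226.

[5] E. Benavent, A. Corberán, I. Plana and J.M. Sanchis, New facets and an enhanced branch-and-cut for the Min-Max K-vehicles Windy Rural Postman Problem, Networks 58 (2011), 255-272.

[6] A. Bernstein, D. Nanongkai and C. Wulff-Nilsen, Negative-weight single-source shortest paths in near-linear time, Proceedings of FOCS 2022, arXiv:2203.03456.

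[7] R. van Bevern, C. Komusiewicz and M. Sorge, Approximation algorithms for mixed, windy, and capacitated arc routing problems, Proceedings of ATMOS 2015, 130-143.

[8] M. Christalla and V. Traub, Approximation algorithms for Asymmetric Multi-Path TSP, arXiv:2611.26188, 2026.

[9] J. Chuzhoy and S. Khanna, Polynomial flow-cut gaps and hardness of directed cut problems, Journal of the ACM 56 (2009).

[10] Directed k-Tour, k-Stroll, and Orienteering: constant-factor approximations and the effect of time windows, arXiv:2612.20885, 2026.

[11] G. Even, N. Garg, J. Könemann, R. Ravi and A. Sinha, Min-max tree covers of graphs, Operations Research Letters 32 (2004), 309-315.

[12] J. Fakcharoenphol, S. Rao and K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, Journal of Computer and System Sciences 69 (2004), 485-497.

[13] G. Frederickson, M. Hecht and C. Kim, Approximation algorithms for some routing problems, SIAM Journal on Computing 7 (1978), 178-193.

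[14] A.M. Frieze, G. Galbiati and F. Maffioli, On the worst-case performance of some algorithms for the asymmetric traveling salesman problem, Networks 12 (1982), 23-39.

[15] N. Garg, G. Konjevod and R. Ravi, A polylogarithmic approximation algorithm for the group Steiner tree problem, Journal of Algorithms 37 (2000), 66-84.

[16] A. Jambulapati, Y.P. Liu and A. Sidford, Parallel reachability in almost linear work and square root depth, Proceedings of FOCS 2019.

[17] G. Kalai and A. Wigderson, Neighborly embedded manifolds, Discrete & Computational Geometry 40 (2008), 319-324.

[18] D.R. Karger, Minimum cuts in near-linear time, Journal of the ACM 47 (2000), 46-76.

[19] J.K. Lenstra, D.B. Shmoys and É. Tardos, Approximation algorithms for scheduling unrelated parallel machines, Mathematical Programming 46 (1990), 259-271.

[20] G.L. Miller, R. Peng and S.C. Xu, Parallel graph decompositions using random shifts, Proceedings of SPAA 2013.

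[21] R. Raz and S. Safra, A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP, Proceedings of STOC 1997, 475-484.

[22] O. Svensson, J. Tarnawski and L.A. Végh, A constant-factor approximation algorithm for the asymmetric traveling salesman problem, Journal of the ACM 67 (2020).
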